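# Revival of synchronization in diverse quantized ensembles of energy loads, and a limit on super-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity among thermostatically controlled loads is expected to damp the oscillations that follow a demand response event. Feedback on the aggregate consumption can also accelerate the damping, an effect called super-relaxation. We prove that quantization can defeat both mechanisms, in two models of an infinite ensemble.

The first is the first-order thermal model with a bounded, compactly supported parameter density and all loads initially on. In continuous time its consumption converges. If the thermostats act at a small common interval $\Delta$, it does not: oscillations of size $\sqrt\Delta$ return after order $1/\Delta$ cycles, follow an explicit series on that time scale, and never die out.

The second is the space-time-quantized Markov model of Luchnikov, Métivier, Ouerdane and Chertkov, with fixed positive diffusion and a fixed number of out-of-comfort states. The loads are spread over $K$ lattice sizes near $n$, with $1\ll K\ll n$. On the scale of $n^2$ steps, every broadcast control acts to leading order as a time shift, whatever its gain, memory or information. For equal weights, $K\ll\sqrt n$ and an all-on start, the consumption flattens and then revives with an amplitude of order one that is the same for all controls.

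In the first model, drawing the sampling intervals from a density restores convergence.

**Keywords:** demand response; thermostatically controlled loads; quantization; revivals; large sieve

## 1. Introduction

An aggregator who uses thermostatically controlled loads (TCL) for demand response (DR) leaves them synchronized. Their total consumption then oscillates, and the ensemble is unavailable until the oscillation subsides [1–3].

Three remedies have been analyzed with the methods of statistical physics. Chertkov and Chernyak [4] studied random Poisson delays in switching. Métivier, Luchnikov and Chertkov [5] showed that diversity dephases the loads, at a rate governed by the Fourier transform of the parameter density. Métivier and Chertkov [6] let the switching rates depend on the measured consumption, which can then relax much faster than the underlying distribution. They called this super-relaxation.

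These analyses are in continuous time, whereas digital devices act at the ticks of a clock. Luchnikov, Métivier, Ouerdane and Chertkov [7] therefore built a space-time-quantized model, and found numerically that super-relaxation survives for identical, symmetric loads. They left asymmetry and differences between devices for future work.

We show that diversity and quantization together change the conclusions. A common sampling interval makes the set of cycle lengths countable, even when the buildings vary continuously, so the dephasing is only temporary. Theorem 1 gives the time, size and shape of the returning oscillation for asymmetric loads with exponential thermal dynamics.

One might expect feedback to remove this oscillation. Theorem 2 shows that in a diverse version of the model of [7], with tight comfort and positive diffusion, no broadcast can do so on the time scale of the revival. A bounded signal can resonate with only a bounded number of cycle lengths, and it shifts all the others by nearly the same amount. Both theorems concern large perturbations and involve no linearization.

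Several ingredients are known. Generic periodicity of piecewise contractions was proved in various settings by Nogueira, Pires and Rosales [8], Chazelle [9], and Gaivão and Pires [10]. Our Proposition 1 is a variant of their results and follows their strategy. Revivals due to a discrete spectrum are familiar from quantum wave packets [11] and from Vlasov simulations on a velocity grid [12]. The series in Theorem 1 has the form of Voronoi's series for the divisor problem [13]. To our knowledge, the revival law for TCL ensembles and the obstruction to all broadcast controls are new.

Section 2 defines the models, Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendices.

## 2. Problem formulation

Throughout, $N(t)$ is the fraction of an infinite ensemble that is switched on. We write $e(x)=\exp(2\pi ix)$, and $\|f\|_I$ for the root mean square of $f$ over a time interval $I$.

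### 2.1. Continuous-time diverse ensemble

After rescaling, the temperature obeys $\dot x=-x/\tau$ when the air conditioner is on and $\dot x=(1-x)/\tau$ when it is off. The thresholds are $0<x_\downarrow<x_\uparrow<1$. The on-time, off-time, period and duty cycle are

$$a=\tau\log\frac{x_\uparrow}{x_\downarrow},\qquad b=\tau\log\frac{1-x_\downarrow}{1-x_\uparrow},\qquad T=a+b,\qquad d=\frac aT .$$

The triple $p=(T,a,\tau)$ determines the load. We assume that $p$ has a bounded density $g$ with compact support in $\{0<a<T,\ \tau>0\}$, and put $\bar d=\int d\,g\,dp$.

The DR event leaves every load on at $t=0$. Given $p$, the time $c$ needed to reach $x_\downarrow$ is uniform on $[0,a]$. For an ideal thermostat, Fourier expansion gives

$$N(t)=\bar d+\sum_{k\ne0}\int F_k(p)\,e(kt/T)\,dp,\qquad F_k(p)=g(p)\frac{\sin^2\pi kd}{\pi^2k^2d}. \tag{1}$$

Hence $N(t)\to\bar d$ by the Riemann–Lebesgue lemma. This is damping by diversity.

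### 2.2. Time-quantized thermostats

Now let a load switch at the first multiple of $\Delta$ at or after a threshold crossing. Denote the switching times by $t_0<t_1<\cdots$ and the crossing times by $t_j-\Delta u_j$, with $u_j\in[0,1)$. Then

$$t_{j+1}-\Delta u_{j+1}=t_j+R_j(\Delta u_j)+D_j+\Delta\nu_j. \tag{2}$$

Here $D_j=b$ for even $j$ and $D_j=a$ for odd $j$. The optional timing disturbances satisfy $|\nu_j|\le\nu\le1$. Their joint law is arbitrary, provided it is independent of $c$ given $p$.

The term $R_j(z)=\beta_jz+O(z^2)$ is the time needed to undo an overshoot of duration $z$. Its slope depends only on the parity of $j$:

$$\beta_0=\frac{x_\downarrow}{1-x_\downarrow},\qquad \beta_1=\frac{1-x_\uparrow}{x_\uparrow},\qquad \lambda:=\beta_0\beta_1=e^{-T/\tau}<1 .$$

Let $y_j$ be the fractional part of $D_j/\Delta$. Then (2) becomes $t_{j+1}-t_j=\Delta(\lfloor D_j/\Delta\rfloor+m_j)$, where

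$$v_j=\beta_ju_j+y_j+\zeta_j,\qquad m_j=\lceil v_j\rceil,\qquad u_{j+1}=m_j-v_j, \tag{3}$$

and $|\zeta_j|\le C\Delta+\nu$. We call (3) with $\zeta_j=0$ the *rounding recursion*.

### 2.3. Space-time-quantized model under broadcast control

We use the Markov model of [7], with its states arranged on a ring. A load of class $M$ has $M=n_{\rm in}+n_{\rm out}$ temperature cells, of which $n_{\rm out}=2h$ lie outside the comfort zone. Its state is $X\in\mathbb Z/2M\mathbb Z$. It is on if $0\le X<M$, and the states $X$ and $2M-1-X$ have the same temperature.

At each step the load advances by $0$, $1$ or $2$, with probabilities $\epsilon$, $1-2\epsilon$ and $\epsilon$. The *waiting states* are $X\equiv M-1-i\pmod M$ with $0\le i<h$. From such a state the load changes regime at constant temperature, advancing by $2i+1$, with probability $q$. This probability is deducted from that of the unit step.

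A *broadcast* is any choice of $q\in[0,1-2\epsilon]$ as a function of time, regime and depth $i$, common to all classes. The distribution of an infinite ensemble evolves deterministically, so every feedback law generates a broadcast. This includes the saturated power law of [7] at any gain, and controllers that know the entire distribution.

The classes are $M=n,\dots,n+K-1$, with weights $w_M\le W/K$ summing to one. We write $N^0$ for the consumption when $q\equiv0$. The *all-on start* is the uniform distribution on $\{0,\dots,M-1\}$ in each class.

## 3. Results and Discussion

### 3.1. Locking to the clock

Consider a linear building governed by a controller with finitely many states $\sigma$:

$$\sigma_{t+1}=f\big(\sigma_t,(\mathbf 1\{\ell v_t>\theta_i\})_{i\le r}\big),\qquad v_{t+1}=Av_t+b(\sigma_{t+1}). \tag{4}$$

Here $v_t$ is a finite-dimensional vector, $\ell$ is a linear functional, and $A$ has spectral radius below one. The controller state includes the on/off regime.

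**Proposition 1.** *There is a Lebesgue-null set $Z\subset\mathbb R$, depending only on $A,\ell,b,f$, with the following property. If no $\theta_i$ lies in $Z$, then along every trajectory $\sigma_t$ is eventually periodic and $\liminf_t|\ell v_t-\theta_i|>0$ for each $i$.*

We need a single null set because the thresholds in our application cannot be varied independently. The proposition implies (Appendix C.1) that, for almost every $(y_0,y_1,u_0)$, the rounding recursion has a rational mean

$$\rho=\lim_{J\to\infty}\frac1J\sum_{j<2J}m_j .$$

### 3.2. Revival of the oscillations

Define

$$\kappa_l(p)=\int_{[0,1]^3}e(-l\rho)\,dy_0\,dy_1\,du_0,\qquad A_{kl}(T)=\iint F_k(p)\,\kappa_l(p)\,da\,d\tau .$$

These coefficients do not depend on $\Delta$. With $T_{kl}=\sqrt{k\Delta t/l}$, put

$$V(t)=\sum_{k,l\ge1}\sqrt{\frac{2T_{kl}}l}\;\operatorname{Re}\Big[A_{kl}(T_{kl})\,e\Big(2\sqrt{klt/\Delta}+\tfrac18\Big)\Big]. \tag{5}$$

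Let $T_+$ be the maximum of $T$, and $p_*$ the minimum of $(1-\lambda)(1-x_\downarrow)$, over the support of $g$.

**Theorem 1.** *For the ensemble of Sections 2.1–2.2, the following hold as $\Delta\to0$ and $\nu\to0$.*

*(a) There are constants $C_1,C_2>0$, depending only on $g$, such that for all sufficiently small $\Delta$ and $\nu$,*

$$C_1\Delta\le\liminf_{t\to\infty}\|N-\bar d\|^2_{[0,t]}\le\limsup_{t\to\infty}\|N-\bar d\|^2_{[0,t]}\le C_2\Delta .$$

*(b) $\limsup_{t\to\infty}N(t)\ge1-o(1)$.*

*(c) For fixed $0<s_0<s_1$ and $I=[s_0/\Delta,s_1/\Delta]$,*

$$\|N-\bar d-\sqrt\Delta\,V\|_I=o(\sqrt\Delta).$$

*Moreover $\|V\|_I$ has a limit, which is positive if $s_0\le T_+^2/4$ and $s_1\ge2T_+^2/p_*$.*

By (a), an infinite clocked ensemble fluctuates as much as a population of order $T/\Delta$ independent loads. By (c), the $k$-th harmonic of the loads with period $T$ can return at the times $lT^2/(k\Delta)$. For a 30-minute cycle and a one-minute clock, $T^2/\Delta$ is 15 hours.

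Part (b) shows that the ensemble retains almost complete memory of the DR event. The recurrence times in its proof are far too long to matter in operation.

### 3.3. No broadcast prevents the revival

**Theorem 2.** *In the model of Section 2.3, fix $h\ge1$, $0<\epsilon<1/2$ and $W\ge1$. Let $K\to\infty$ with $K/n\to0$. The following hold uniformly over all broadcasts.*

*(a) Fix $0<s_0<s_1$. For every initial distribution there is a nondecreasing function $\theta$, with $\theta(0)=0$ and Lipschitz constant $O(1/n)$, such that*

$$\max_{s_0n^2\le t\le s_1n^2}\big|N(t)-N^0(\lfloor t+\theta(t)\rfloor)\big|\to0 .$$

*(b) Take the all-on start, equal weights and $K^2/n\to0$. If $t/n^2$ tends to a positive irrational number, then $N(t)\to1/2$. However, for each fixed integer $l\ge1$, the maximum and minimum of $N$ over $[2ln^2,\,2ln^2+2n]$ tend to*

$$\frac12\pm\frac4{\pi^2}\sum_{k=1,3,5,\dots}\frac{e^{-2\pi^2\epsilon k^2l}}{k^2}. \tag{6}$$

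*(c) For the all-on start and each fixed $s>0$,*

$$\liminf\;K\,\big\|N-\tfrac12\big\|^2_{[sn^2,\,(s+5)n^2]}\ \ge\ \frac4{5\pi^4}\,e^{-2\pi^2\epsilon(s+4)} .$$

At the value $\epsilon=0.05$ used in [7], the first revival in (6) swings between about 35% and 65% of the installed power. In this limit the aggregator can change the phase of the swing but not its size.

For wider diversity, part (c) gives an unavoidable amplitude of order $K^{-1/2}e^{-\pi^2\epsilon t/n^2}$. The exponent is the decay rate of the slowest mode of one uncontrolled class. Thus, over any fixed number of diffusion times, no control brings the consumption below the envelope set by diffusion alone.

### 3.4. Diversity of the clocks

**Proposition 2.**

*(a) Consider uncontrolled loads of the form (4) whose sampling intervals have a density. Suppose that each threshold has a density conditionally on the building, the controller and the sampling interval. Then $N(t)$ converges.*

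*(b) In Theorem 1(c), give each load the interval $\iota\Delta$, where $\iota$ is independent of everything else and has a fixed density supported in $[1,2]$. Then $\|N-\bar d\|_I=o(\sqrt\Delta)$.*

This remedy needs no communication, and the switching delay remains below one tick.

### 3.5. Remarks on the assumptions

The results are asymptotic and assume a constant outdoor temperature. Theorem 1 allows only disturbances that are small compared with one tick. Theorem 2 allows stronger noise, but this noise lives on the lattice, as in [7]. Neither theorem covers real-valued noise of several ticks per cycle.

The proof of Theorem 2 uses $\epsilon>0$ and a fixed $n_{\rm out}$. It does not apply to the continuous limit of [7], in which $n_{\rm out}$ grows at least as fast as $n_{\rm in}$. It is also consistent with super-relaxation of identical loads, where $K=1$.

## 4. Conclusions and path forward

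- In the first-order thermal model, a small common sampling interval turns damping by diversity into a transient. Oscillations of size $\sqrt\Delta$ return according to (5).
- In the Markov model with many nearby classes, tight comfort and positive diffusion, all broadcasts are equivalent to leading order, up to a time shift, on the diffusive time scale.
- For uncontrolled digital thermostats, diverse sampling intervals restore convergence.

Two questions remain open here. The first is how fast $n_{\rm out}$ must grow with $K$ for feedback to regain its effect. The second is how the coefficients in (5) decrease under larger real-valued noise.

## Appendix A. Almost orthogonality

We use two inequalities of Montgomery and Vaughan [14, 15]. If finitely many real frequencies $\omega_i$ are $\delta$-separated, then for every interval $I$,

$$\Big|\int_I\Big|\sum_ib_ie(\omega_it)\Big|^2dt-|I|\sum_i|b_i|^2\Big|\le\delta^{-1}\sum_i|b_i|^2. \tag{A.1}$$

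If they are $\delta$-separated modulo one, the large sieve inequality states that

$$\sum_i\Big|\sum_{0\le s<L}S(s)e(\omega_is)\Big|^2\le(L+\delta^{-1})\sum_{0\le s<L}|S(s)|^2. \tag{A.2}$$

We also need a version with slowly varying amplitudes.

**Lemma A.** *Let the $\omega_i$ be $\delta$-separated and $|I|\ge1/\delta$. Suppose that on $I$ we have $|Z_i|\le\alpha_i\le\alpha_i'$ and that $Z_i$ has Lipschitz constant at most $\delta\alpha_i'$. Then*

$$\Big\|\sum_iZ_i(t)e(\omega_it)\Big\|_I^2\le C\,|\alpha|_2\,|\alpha'|_2 .$$

*Proof.* By subdivision we may assume $1/\delta\le|I|\le2/\delta$. Expand $Z_i$ in a cosine series on $I$, with coefficients $z_{ij}$, $j\ge0$. Parseval's identity gives $\sum_j|z_{ij}|^2\le2\alpha_i^2$ and $\sum_jj^2|z_{ij}|^2\le C\alpha_i'^2$.

Apply (A.1) for each $j$, and then Cauchy–Schwarz separately to $j\le J$ and $j>J$. The norm is at most

$$C\sum_j\Big(\sum_i|z_{ij}|^2\Big)^{1/2}\le C\big(J^{1/2}|\alpha|_2+J^{-1/2}|\alpha'|_2\big).$$

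Take $J=\lceil|\alpha'|_2/|\alpha|_2\rceil$. ∎

## Appendix B. Proof of Proposition 1

Choose a norm with $\|A\|\le\vartheta<1$. Choose a closed ball $B$ that is invariant under all the maps $v\mapsto Av+b(\sigma)$ and is entered by every trajectory.

**Few coincidences.** Let $D(L)$ be the maximum over $v$ of $\#\{0\le t<L:\ell A^tv=1\}$. Such a set of times contains no arithmetic progression of length $\dim v+1$. Indeed, suppose the progression starts at $t$ with step $s$, and let $\chi$ be the characteristic polynomial of $A^s$. Then $0=\ell A^t\chi(A^s)v=\chi(1)$, although $1$ is not an eigenvalue of $A^s$.

Szemerédi's theorem [16] says that a subset of $[0,L)$ without progressions of a given length has size $o(L)$. We may therefore fix $L$ such that $D=D(L)$ satisfies $2^{rD}\vartheta^L<1$.

Fix a word of $L$ inputs and a set of $D+1$ times. Suppose the outputs from $v$ equal $\theta$ at these times, and those from $v'$ equal $\theta'\ne\theta$. Then $(v-v')/(\theta-\theta')$ contradicts the definition of $D$. Hence, outside a finite set $Z_0$, no value occurs more than $D$ times in any output sequence of length $L$.

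**Few histories.** Fix a threshold vector $\theta^0$ with no coordinate in $Z_0$. By compactness there is $\delta>0$ such that, for every $v\in B$, every word and every $i$, at most $D$ of the $L$ outputs lie within $2\delta$ of $\theta_i^0$. Let $U$ be the open $\delta$-neighborhood of $\theta^0$ in the maximum norm.

Consider all trajectories starting in $B$ with thresholds in $U$, and group them by the history $(\sigma_0,\dots,\sigma_t)$. The states $v_t$ in a group are within $C\vartheta^t$ of each other.

For $t$ at least some $t_*$, and under any common continuation of the inputs, their next $L$ outputs are thus within $\delta$ of those of one reference member. Along each continuation, the reference member determines all but at most $rD$ of the comparisons. So each group splits into at most $2^{rD}$ groups during the next $L$ steps.

The outputs at time $t_*+jL$ therefore lie in a finite union $Y_j$ of closed intervals, of total length at most $C(2^{rD}\vartheta^L)^j$. Since $B$ is invariant, all later outputs lie in $Y_j$ too. The set $Z_U=\bigcap_jY_j$ is null. Countably many neighborhoods $U$ cover the admissible vectors $\theta^0$. Let $Z$ be the union of $Z_0$ and the corresponding sets $Z_U$.

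**Periodicity.** Suppose no $\theta_i$ lies in $Z$. Then $\theta$ belongs to one of these $U$, and each $\theta_i$ avoids some $Y_j$. The outputs eventually stay at distance at least some $\delta'>0$ from all thresholds.

Choose late times $t<t'$ with $\sigma_t=\sigma_{t'}$ and $\|\ell\|\,\|v_t-v_{t'}\|<\delta'$. The comparisons at these times agree, so the next controller states agree and the distance contracts. By induction, $\sigma_{t+s}=\sigma_{t'+s}$ for all $s\ge0$. ∎

## Appendix C. Proof of Theorem 1

### C.1. The rounding recursion

Fix $p$ and let $\zeta_j=0$. Put

$$v_0^*=\frac{y_0-\beta_0y_1}{1-\lambda},\qquad v_1^*=\frac{y_1-\beta_1y_0}{1-\lambda},$$

extended with period two. The variable $\tilde v_j=(v_j-v_j^*)/\sqrt{\beta_j}$ satisfies

$$\tilde v_{j+1}=-\sqrt\lambda\,\tilde v_j+\sqrt{\beta_{j+1}}\,m_j .$$

The digit $m_j$ is found by comparing $\tilde v_j$ with finitely many thresholds $(i-v_j^*)/\sqrt{\beta_j}$, $i\in\mathbb Z$. This is a system (4) in which only the thresholds depend on $y=(y_0,y_1)$. Each is a nonconstant affine function of $y$, so Proposition 1 applies for almost every $y$. For fixed $y$, only countably many $u_0$ make some $v_j$ an integer.

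Call $(p,y,u_0)$ *regular* if the digits are eventually periodic and $\inf_j\operatorname{dist}(v_j,\mathbb Z)>0$. We have shown that almost every point is regular.

Now perturb $(p,y,u_0)$ and the $\zeta_j$ by at most $\delta$. As long as the digits are unchanged, the change in $v_j$ is at most $C\delta/(1-\lambda)$. By induction, a small perturbation of a regular point changes no digit. In particular the regular set is open.

We next show that

$$\big|\{(y,u_0):\rho\in\mathbb Z\}\big|\ge p_*. \tag{C.1}$$

For $(z_0,z_1)\in(0,1)^2$, set $y=(-\beta_0z_0-z_1,\,-\beta_1z_1-z_0)$ modulo one. Suppose that $u_0$ and $z_1-\beta_0(u_0-z_0)$ lie in $(0,1)$. Then

$$u_{2j}=z_0+\lambda^j(u_0-z_0),\qquad u_{2j+1}=z_1-\beta_0\lambda^j(u_0-z_0).$$

The digits have period two, so $\rho$ is an integer.

On this set the map $(z,u_0)\mapsto(y,u_0)$ is injective, because $z$ is the limit of the orbit. Its Jacobian has modulus $1-\lambda$. The set has volume $1-\beta_0/3$ if $\beta_0\le1$, and $1/\beta_0-1/(3\beta_0^2)$ otherwise. Both are at least $1/(1+\beta_0)=1-x_\downarrow$, which proves (C.1).

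### C.2. A uniform bound

Given $p$, $u=u_0$ and the disturbances, define $\psi$ by $\psi(t_{2j}-t_0)=j$ and linear interpolation. By (2), $\psi'=1/T+O(\Delta)$. For $t\ge T_+$, the load is on when $\psi(t)-c/T$ lies modulo one in $[-d,0)$, up to errors $O(\Delta)$ at the endpoints.

For fixed $u$, the variable $c=t_0-\Delta u$ runs over a grid of mesh $\Delta$ in $[0,a]$, and $\psi$ does not depend on the grid point. Summing over this grid gives, uniformly in $t\ge T_+$,

$$N(t)=\iint g(p)\,\mathbb E\,\Gamma_d(\psi(t))\,dp\,du+O(\Delta),\qquad \Gamma_d(x)=d+\sum_{k\ne0}\frac{\sin^2\pi kd}{\pi^2k^2d}\,e(kx). \tag{C.2}$$

The expectation is over the disturbances. The function $\Gamma_d$ is $1/d$-Lipschitz, and $\Gamma_d(0)=1$.

Let $f(p,u)$ be supported in a fixed compact parameter set. For $k\ne0$ and $|I|\ge1/\Delta$,

$$\Big\|\iint f\,\mathbb E\,e(k\psi(t))\,dp\,du\Big\|_I\le C\sqrt\Delta\,\|f\|_{L^2}. \tag{C.3}$$

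To see this, split the loads into bins by $i=\lfloor1/(T\Delta)\rfloor$. Bin $i$ contributes $Z_i(t)e(ki\Delta t)$, where $|Z_i|\le\alpha_i:=\iint_{\text{bin }i}|f|$ and $|Z_i'|\le C|k|\Delta\alpha_i$. Each bin has measure $O(\Delta)$, so $\sum\alpha_i^2\le C\Delta\|f\|_{L^2}^2$. Now apply Lemma A with $\delta=|k|\Delta$. Only the estimate $\psi'=1/T+O(\Delta)$ was used.

Since $|F_k|\le C/k^2$, (C.2) and (C.3) give the upper bound in (a).

### C.3. Persistence and recurrence

Let $P_0$ be a compact finite union of boxes in the parameter domain that contains the support of $g$. Fix $\eta>0$. Choose finitely many disjoint compact boxes $P\times Y\times U$ of regular points that cover $P_0\times[0,1]^3$ up to measure $\eta$. On each box the digit sequence is constant. It is also unaffected by the $\zeta_j$ once $\Delta$ and $\nu$ are small.

Let $G$ be the set of $(p,u)$ such that $(p,y(p),u)$ lies in one of the boxes, where $y(p)=(b/\Delta,a/\Delta)$ modulo one. These fractional parts equidistribute as $\Delta\to0$, so the complement of $G$ has measure at most $\eta+o(1)$.

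On $G$, eventual periodicity gives, uniformly in $t$,

$$\psi(t)=t/T^*+O_\eta(\Delta),\qquad T^*=\Delta(m+\rho),\qquad m=\lfloor a/\Delta\rfloor+\lfloor b/\Delta\rfloor .$$

Use the Lipschitz bound for $\Gamma_d$ on $G$, and (C.3) on its complement. For small $\Delta$ and $\nu$, and every $I\subset[T_+,\infty)$ with $|I|\ge1/\Delta$,

$$\Big\|N-\bar d-\sum_{k\ne0}\iint_GF_k(p)\,e(kt/T^*)\,dp\,du\Big\|_I\le C\sqrt{\eta\Delta}. \tag{C.4}$$

The sum in (C.4) is an absolutely convergent trigonometric series with nonnegative coefficients. Consider its terms with $k=1$ and integer $\rho$. They occupy $O(1/\Delta)$ frequencies. By (C.1), their total coefficient is bounded below by a positive constant independent of small $\eta$.

By Parseval and Cauchy–Schwarz, the long-time mean square of the series is at least a constant times $\Delta$. Choosing $\eta$ small proves the lower bound in (a).

On $G$, the period $T^*$ takes finitely many values, all rational multiples of $\Delta$. At their common multiples, (C.2) gives $N(t)\ge1-C\eta-o(1)$. This proves (b).

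### C.4. The series

Let $t=s/\Delta$ with $s\in[s_0,s_1]$. Constants may now depend on $s_0$ and $s_1$, so (C.3) and (C.4) apply to $I$ even if it is shorter than $1/\Delta$.

In (5), only $l\asymp k$ contributes, and $|A_{kl}|\le C/k^2$. The terms with a given $k$ therefore total $O(k^{-3/2})$, and (5) converges uniformly. By (C.3), the tail in $k$ of (C.4) is also negligible. It suffices to treat one fixed $k\ge1$ and add the complex conjugate.

On a box $P\times Y\times U$, replace $F_k\mathbf 1_P$ by a close $L^2$ approximation $f\in C_c^\infty(\operatorname{int}P)$. The error is controlled by (C.3). Put $\bar f(T)=\iint f\,da\,d\tau$.

Integration over the cells with a given $m$ yields $|Y||U|\,\Delta\bar f(\Delta(m+\rho))+O(\Delta^2)$. Up to $O(\Delta)$, the box therefore contributes $|Y||U|$ times

$$\sum_m\Delta\,\bar f(\Delta(m+\rho))\,e\Big(\frac{kt}{\Delta(m+\rho)}\Big)=\sum_{l\in\mathbb Z}e(-l\rho)\int\bar f(T)\,e\Big(\frac{ks/T+lT}\Delta\Big)dT,$$

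by Poisson summation.

For $l\le0$ and for large $l$, two integrations by parts bound the sum of the integrals by $O(\Delta^2)$. For each remaining $l$, the phase is stationary at $T_{kl}$. Its value there is $2\sqrt{klt/\Delta}$, and its second derivative is $2l/(\Delta T_{kl})$. Uniformly in $s$, the integral equals

$$\sqrt{\frac{\Delta T_{kl}}{2l}}\;\bar f(T_{kl})\,e\Big(2\sqrt{klt/\Delta}+\tfrac18\Big)+O(\Delta^{3/2}).$$

As $\eta\to0$ and the approximations improve, the sum over boxes of $|Y||U|e(-l\rho)\bar f$ tends to $A_{kl}$ in $L^2(dT)$. The map $s\mapsto T_{kl}$ is bi-Lipschitz. Letting $\Delta,\nu\to0$ first therefore proves the expansion in (c).

### C.5. The series does not vanish

By the Riemann–Lebesgue lemma, terms with different products $kl$ become orthogonal. Hence

$$\|V\|_I^2\to\frac1{s_1-s_0}\int_{s_0}^{s_1}\sum_{j\ge1}\Big|\sum_{kl=j}\sqrt{T_{kl}/l}\;A_{kl}(T_{kl})\Big|^2ds .$$

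Let $L=\lceil2/p_*\rceil$. The Fejér kernel $\sum_{|l|<L}(1-|l|/L)e(-l\rho)$ is nonnegative and equals $L$ at integers. By (C.1),

$$1+2\sum_{l=1}^{L-1}(1-l/L)\operatorname{Re}\kappa_l(p)\ge Lp_*\ge2 .$$

Multiply by $F_1\ge0$ and integrate over $T>T_+/2$. For some $l<2/p_*$, the function $A_{1l}$ is then nonzero on a subset of $(T_+/2,T_+]$ of positive measure.

For such $T$, the point $s=lT^2$ lies in $[T_+^2/4,\,2T_+^2/p_*]$. The other terms with product $l$ have argument $kT>T_+$ with $k\ge2$, and so vanish. The limit is therefore positive. ∎

## Appendix D. Proof of Theorem 2

Constants may depend on $h$, $\epsilon$, $W$ and the time horizon, but never on the broadcast. Lift the chain to $\mathbb Z$ and write

$$X_{t+1}=X_t+\xi_t+J_t .$$

The steps $\xi_t\in\{0,1,2\}$ are independent and identically distributed. The *skip* $J_t$ equals $2i$ at a broadcast switch from depth $i$, and zero otherwise. At most one skip occurs per half-turn, so at most $C(1+L/n)$ skips occur in $L$ steps. Put

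$$\varphi(\omega)=\mathbb E\,e(\omega(\xi-1))=1-4\epsilon\sin^2\pi\omega .$$

For $|\omega|\le1/2$ we have $|\varphi(\omega)|\le e^{-\omega^2/C}$.

### D.1. Most classes feel only the mean of the broadcast

**Lemma D.** *Fix $\eta\in(0,1)$, let $n$ be large, and put $L=\lfloor\eta n^2\rfloor$. Let $A$ be the total skip in a block $[t_0,t_0+L)$. There are a number $\mu\in[0,CL]$, independent of $M$, and numbers $r_M\ge0$ with $\sum_Mr_M^2\le C_\eta$, such that for every class and every state $y$,*

$$\Big|\mathbb E[A\mid X_{t_0}=y]-\frac\mu{2M}\Big|\le n\,(C\eta^{3/2}+r_M).$$

*Proof.* A load enters a waiting zone only from one of the two preceding states. Call these four states on the ring *gates*.

For a load at gate $x$ at time $t$, consider the skip it makes in the adjacent waiting zone, counted only if it enters that zone at the next step. Let $S(t,x)$ be its expectation, and put $S=0$ away from the gates. Then $0\le S\le2h$, and **the four sequences $S(\cdot,x)$ do not depend on $M$**. With $t_1=t_0+L$,

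$$\mathbb EA=\mathbb E\sum_{t_0\le t<t_1}S(t,X_t)+O(1).$$

We compare this with the walk that has no skips. Define

$$\Phi(t,y)=\sum_{t\le s<t_1}\mathbb E\,S(s,\,y+\xi_t+\dots+\xi_{s-1}).$$

Since $\Phi(t,y)=S(t,y)+\mathbb E\,\Phi(t+1,y+\xi_t)$, telescoping gives

$$\mathbb E\sum_tS(t,X_t)=\Phi(t_0,y)+\sum_t\mathbb E\big[\Phi(t+1,X_t+\xi_t+J_t)-\Phi(t+1,X_t+\xi_t)\big]. \tag{D.1}$$

Let $p_s(m)=\mathbb P(\xi_1+\dots+\xi_s=m)$. Then

$$p_s(m)-p_s(m-1)=\int_{-1/2}^{1/2}(1-e(\omega))\,\varphi(\omega)^s\,e((s-m)\omega)\,d\omega .$$

The periodic function $(1-e(\omega))\varphi^s$ has $L^1$ norm $O(1/s)$, and its second derivative has $L^1$ norm $O(1)$. The difference is thus at most $C/(s+(s-m)^2)$ in modulus. It vanishes unless $s\ge(m-1)/2$. For $m\ge2$ we obtain

$$\sum_s|p_s(m)-p_s(m-1)|\le Cm^{-1/2}.$$

When $J_t\ne0$, the two arguments in (D.1) differ by at most $2h$, and both lie beyond the gates just passed. The $j$-th pair of gates ahead is at distance at least $jn/2$. Only $j\le C\eta n$ can be reached within the block.

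Each nonzero difference in (D.1) is therefore at most $C\sum_{j\le C\eta n}(jn)^{-1/2}\le C\sqrt\eta$. There are at most $C\eta n$ of them, so

$$\mathbb EA=\Phi(t_0,y)+O(\eta^{3/2}n).$$

Fourier inversion on the ring gives

$$\Phi(t_0,y)=\frac1{2M}\sum_{\text{gates }x}\ \sum_{-M<k\le M}e\Big(\frac{k(y-x)}{2M}\Big)Q_{x,k}(M),$$

$$Q_{x,k}(M)=\sum_{0\le s<L}S(t_0+s,x)\,e\Big(\frac{ks}{2M}\Big)\varphi\Big(\frac k{2M}\Big)^s .$$

Set $\mu=\sum_xQ_{x,0}$, which does not depend on $M$. For $k\ne0$ we have $|Q_{x,k}|\le Cn^2/k^2$. So the terms with $|k|>H:=\lceil\eta^{-3/2}\rceil$ contribute $O(\eta^{3/2}n)$.

For $1\le|k|\le H$, the frequencies $k/2M$ are $1/(8n^2)$-separated modulo one. Put $\tilde Q_u(M)=\sum_{u\le s<L}S(t_0+s,x)e(ks/2M)$. By (A.2), $\sum_M|\tilde Q_u(M)|^2\le Cn^4$ for every $u$. Summation by parts gives

$$|Q_{x,k}(M)|\le|\tilde Q_0(M)|+\frac{Ck^2}{n^2}\sum_{0<u<L}|\tilde Q_u(M)| .$$

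Hence $\sum_M|Q_{x,k}(M)|^2\le Ck^4n^4$. The choice $r_M=n^{-2}\sum_x\sum_{1\le|k|\le H}|Q_{x,k}(M)|$ completes the proof. ∎

### D.2. The broadcast is a time shift

Divide time into blocks of length $L$. Let $\theta$ increase linearly by $\mu/2n$ over each block, so that $0\le\theta'\le C/n$. Put

$$z_{M,k}(t)=\mathbb E\,e(kX_t/2M),\qquad\omega=k/2M .$$

Over a block, $X$ increases by $L+\mu/2n+B+A'$, where $B=\sum(\xi_t-1)$ and $A'=A-\mu/2n$. We have $\mathbb EB^2\le\eta n^2$ and $|A'|\le C\eta n$. Conditionally on the starting state, Taylor's formula and Lemma D give

$$\mathbb E\,e(\omega(B+A'))-\varphi(\omega)^L=2\pi i\omega\,\mathbb EA'+O\big(\omega^2\,\mathbb E[(|B|+|A'|)|A'|]\big)=O\big(k^2(\eta^{3/2}+\eta K/n+r_M)\big).$$

The errors from the $O(1/\eta)$ blocks add, since $|\varphi|\le1$. An incomplete block costs $O(|k|\eta)$. Throughout the horizon, therefore,

$$\big|z_{M,k}(t)-z_{M,k}(0)\,e(\omega(t+\theta(t)))\,\varphi(\omega)^t\big|\le Ck^2\big(\sqrt\eta+K/n+R_M\big),\qquad\sum_MR_M^2\le C_\eta . \tag{D.2}$$

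By Cauchy–Schwarz, $\sum_Mw_MR_M\le C_\eta K^{-1/2}$. Let $\eta\to0$ sufficiently slowly, and note that $\theta=O(n)$, so $\varphi(\omega)^{\lfloor\theta\rfloor}=1+O(k^2/n)$. Each fixed Fourier coefficient of the ensemble law of $X_t/2M$ then differs by $o(1)$ from that of the uncontrolled law at time $\lfloor t+\theta(t)\rfloor$.

For $t\ge s_0n^2$, Fourier inversion shows that an uncontrolled load occupies each state with probability at most $C/n$. Enclose the indicator of $[0,1/2)$ between two trigonometric polynomials whose integrals are arbitrarily close. Their uncontrolled expectations are then also arbitrarily close, and (a) follows.

### D.3. The revival

For the all-on start,

$$N^0(t)-\frac12=\sum_Mw_M\sum_{\substack{-M<k\le M\\k\text{ odd}}}\frac{e(kt/2M)\,\varphi(k/2M)^t}{2M^2\sin^2(\pi k/2M)} .$$

The terms are $O(k^{-2})$. For $t=O(n^2)$, this gives

$$N^0(t)-\frac12=\frac4{\pi^2}\sum_{k=1,3,\dots}\frac{e^{-\pi^2\epsilon k^2t/n^2}}{k^2}\sum_Mw_M\cos\frac{\pi kt}M+o(1).$$

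For $M=n+j$ we have $t/M=t/n-jt/n^2+O(K^2/n)$. If $t/n^2$ tends to an irrational number, the inner sum tends to zero by the bound for a geometric sum. If $t=2ln^2+x$ with $x=O(n)$, it equals $\cos(\pi kx/n)+o(1)$.

As $t$ traverses the window in (b), $t+\theta(t)$ traverses at least a full period $2n$. The extrema occur at $x\equiv0$ and $x\equiv n$ modulo $2n$. Part (a) now gives (b).

### D.4. The lower bound

Let $I=[sn^2,(s+5)n^2]$ and $I'=[(s+1)n^2,(s+4)n^2]$. We first isolate the fundamental harmonic.

Take a smooth function $0\le\chi\le1$, supported in $(1/4,3/4)$ and equal to one on $[0.4,0.6]$. Define a filter by $\sum_u\phi_ue(\omega u)=\chi(n\omega)$ for $|\omega|\le1/2$. It is a contraction on $\ell^2$, and $|\phi_u|\le Cn^{-1}(1+|u|/n)^{-4}$.

Let $\gamma$ be the indicator of the on states. Only its first harmonic passes the filter:

$$\sum_u\phi_u\big(\gamma(X+u)-\tfrac12\big)=c_M\,e(X/2M),\qquad c_M=\tfrac12\overline{z_{M,1}(0)},\qquad|c_M|\ge1/\pi .$$

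For $t\in I'$ and $1\le j\le n$, let $D_j=\max_{|u|\le jn}|X_{t+u}-X_t-u|$. Doob's inequality and the bound on the number of skips give $\mathbb ED_j\le C(\sqrt{jn}+j)$.

The values $\gamma(X_{t+u})$ and $\gamma(X_t+u)$ can differ only if $X_t+u$ is within $D_j$ of a multiple of $M$. This happens for at most $C(D_j+1)$ of the $u$ with $(j-1)n\le|u|\le jn$. Summing over $j$, the filter applied to $(N-\frac12)\mathbf 1_I$ equals

$$\sum_Mw_Mc_Mz_{M,1}(t)+O(n^{-1/2})\qquad\text{on }I'. \tag{D.3}$$

The error is $o(K^{-1/2})$.

The amplitude $z_{M,1}(t)e(-t/2M)$ changes by $O(1/n)$ within $n$ steps. Replace it by its linear interpolant $Z_M$ between multiples of $n$, and let $t$ be real. These changes alter (D.3) by $O(1/n)$, and $Z_M$ has Lipschitz constant $C/n^2$.

Put $\Xi(t)=e(\theta(t)/2n)\,e^{-\pi^2\epsilon t/n^2}$. The difference $Z_M-z_{M,1}(0)\Xi$ is bounded by $2$ and has Lipschitz constant $C/n^2$. By (D.2), it is also bounded by $C(\sqrt\eta+K/n+R_M)$. Lemma A, with $\delta=1/(3n^2)$, bounds the mean square of its contribution to (D.3) by

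$$CK^{-1}\big(\sqrt\eta+K/n+C_\eta K^{-1/2}\big)=o(1/K).$$

The remaining term is $\Xi(t)\sum_M2|c_M|^2w_M\,e(t/2M)$. Its frequencies are $1/(2(n+K)^2)$-separated. By (A.1), the integral of its squared modulus over $I'$ is at least

$$e^{-2\pi^2\epsilon(s+4)}\,\big(3n^2-2(n+K)^2\big)\,\frac4{\pi^4}\sum_Mw_M^2 .$$

Finally, $\sum w_M^2\ge1/K$, the filter is a contraction, and $|I|=5n^2$. This proves (c). ∎

## Appendix E. Proof of Proposition 2

(a) By Proposition 1, the on/off sequence of almost every load eventually agrees with a periodic sequence $\Gamma$. There are countably many such sequences. The loads with a given $\Gamma$ have an integrable density $f_\Gamma$ in the variable $\omega=1/\Delta$. Thus

$$N(t)=\sum_\Gamma\int\Gamma(\lfloor\omega t\rfloor)f_\Gamma(\omega)\,d\omega+o(1).$$

Each integral tends to the mean of $\Gamma$ times $\int f_\Gamma$. This is immediate when $f_\Gamma$ is a step function, and follows in general by $L^1$ approximation. Dominated convergence handles the sum.

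(b) Apply Theorem 1(c) for each $\iota$. The errors divided by $\sqrt\Delta$ tend to zero, and they are uniformly bounded by (C.3) and the uniform convergence of (5). Their average over $\iota$ therefore tends to zero.

At $t=s/\Delta$, each term of (5) has phase $2\sqrt{kls/\iota}\,/\Delta$ and an amplitude independent of $\Delta$. Its average over $\iota$ tends to zero by the Riemann–Lebesgue lemma. Dominated convergence in $k$, $l$ and $s$ finishes the proof. ∎

## References

[1] S. Ihara and F. Schweppe, *Physically based modeling of cold load pickup*, IEEE Trans. Power Appar. Syst. **100**, 4142–4150 (1981).

[2] R. Malhamé and C.-Y. Chong, *Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system*, IEEE Trans. Autom. Control **30**, 854–860 (1985).

[3] D. S. Callaway, *Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy*, Energy Convers. Manag. **50**, 1389–1400 (2009).

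[4] M. Chertkov and V. Chernyak, *Ensemble of thermostatically controlled loads: Statistical physics approach*, Sci. Rep. **7**, 8673 (2017).

[5] D. Métivier, I. Luchnikov and M. Chertkov, *Power of ensemble diversity and randomization for energy aggregation*, Sci. Rep. **9**, 5910 (2019).

[6] D. Métivier and M. Chertkov, *Mean-field control for efficient mixing of energy loads*, Phys. Rev. E **101**, 022115 (2020).

[7] I. Luchnikov, D. Métivier, H. Ouerdane and M. Chertkov, *Super-relaxation of space-time-quantized ensemble of energy loads to curtail their synchronization after demand response perturbation*, Applied Energy (2021); arXiv:2008.03118.

[8] A. Nogueira, B. Pires and R. A. Rosales, *Piecewise contractions defined by iterated function systems*, arXiv:1408.1663.

[9] B. Chazelle, *Toward a theory of Markov influence systems and their renormalization*, arXiv:1802.01208.

[10] J. P. Gaivão and B. Pires, *Multi-dimensional piecewise contractions are asymptotically periodic*, arXiv:2405.08444.

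[11] R. W. Robinett, *Quantum wave packet revivals*, Phys. Rep. **392**, 1–119 (2004).

[12] C. Z. Cheng and G. Knorr, *The integration of the Vlasov equation in configuration space*, J. Comput. Phys. **22**, 330–351 (1976).

[13] G. Voronoï, *Sur une fonction transcendante et ses applications à la sommation de quelques séries*, Ann. Sci. École Norm. Sup. **21** (1904).

[14] H. L. Montgomery and R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2) **8**, 73–82 (1974).

[15] H. L. Montgomery and R. C. Vaughan, *The large sieve*, Mathematika **20**, 119–134 (1973).

[16] E. Szemerédi, *On sets of integers containing no k elements in arithmetic progression*, Acta Arith. **27**, 199–245 (1975).
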